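# EXACT SUM OF SQUARES RELAXATIONS FOR ROBUST SEMI-DEFINITE PROGRAMS ON REGULAR TWO-DIMENSIONAL SETS: AN ADE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hol and Scherer proved that, under a constraint qualification, sum-of-squares (sos) relaxations of a robust Semi-Definite Program (SDP) converge to its optimal value. Their certificates need a strictly positive margin. We call a polynomial matrix inequality an *exact* description of the uncertainty set if every polynomial matrix that is positive semi-definite on the set has a certificate. The relaxations then converge in finitely many steps for every strictly feasible problem whose non-strict version has a minimizer. Exactness is impossible in dimension three or more. We characterize the exact descriptions of *regular* two-dimensional sets, that is, compact regions of a nonsingular surface which meet their algebraic boundary curve only in smooth boundary points and ordinary corners. Such a set has an exact description if and only if all complex singularities of that curve are simple (of type ADE). It has an exact description by scalar inequalities if and only if the curve has only nodes and its components over $\mathbb R$ are nonsingular.

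**Keywords:** Sum-of-squares (sos), robustness, Linear Matrix Inequalities (LMI), finite convergence, matrix factorizations, simple singularities

## 1. INTRODUCTION

A robust SDP asks for the best decision that satisfies an LMI for all values of an uncertain parameter. Given symmetric polynomial matrices $F_0,\dots,F_n$ of size $p$ and $G$ of size $q$ in $x\in\mathbb R^m$, the problem is

$$\begin{array}{ll}\text{infimize}& c^Ty\\ \text{subject to}& F(x,y):=F_0(x)+\sum_i y_iF_i(x)\succ0\\ &\text{for all }x\in\Delta:=\{x:\ G(x)\preceq0\}.\end{array}\tag{1}$$

Its value is denoted by $p_{\rm opt}$, and we call $G$ a *description* of $\Delta$. A symmetric polynomial matrix $F$ has a *certificate* if

$$F=\sum_jV_j^T\operatorname{diag}(1,-G)\,V_j\tag{2}$$

with finitely many polynomial matrices $V_j$. In the notation of (Hol and Scherer, 2005) this reads $F+\langle S,I_p\otimes G\rangle_p=S_0$ with sos matrices $S$ and $S_0$. Let $d_r$ be the infimum of $c^Ty$ over all $y$ and $\epsilon>0$ for which $F(\cdot,y)-\epsilon I$ has a certificate with $\deg V_j\le r$. This is the value of an LMI problem.

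The main theorem of (Hol and Scherer, 2005) assumes the constraint qualification

$$M-\|x\|^2\ \text{ has a certificate for some }M>0.\tag{3}$$

It says that then every $F$ which is positive definite on $\Delta$ has a certificate, so that $d_r\to p_{\rm opt}$. We study when definiteness can be weakened to semi-definiteness. Call $G$ *exact* if every symmetric polynomial matrix, of any size, that is positive semi-definite on $\Delta$ has a certificate.

Much of the later work concerns the speed of convergence. A polynomial rate for matrix data is given in (Huang, 2024), and optimal rates for scalar data are announced in (Blomenhofer *et al.*, 2026). Finite convergence is known under optimality conditions at the minimizers (Nie, 2014; Huang and Nie, 2025).

Without such conditions the dimension of $\Delta$ matters. Exactness fails from dimension three on (Scheiderer, 2000), and compact subsets of the line are well understood (Zalar, 2016; Jindal and Zalar, 2026). In dimension two, Scheiderer (2006) obtained certificates for all nonnegative *scalar* polynomials when the boundary curves are smooth and cross normally at the points of $\Delta$. Closest to this paper is Theorem 3.1 of (Dritschel *et al.*, 2026): positive semi-definite matrices on a nonsingular irreducible affine surface with compact real locus are sos. That theorem concerns the whole real locus, so there is no boundary and no constraint matrix.

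We show that with a boundary the matrix theory differs from the scalar one. Singular points of the boundary curve far from $\Delta$, even non-real ones, obstruct certificates. For the regular two-dimensional sets defined in Section 2 we prove that

- exactness of a given $G$ is equivalent to the existence of finitely many specific certificates together with a local condition on the cokernel of $G$;
- an exact description exists if and only if the complex boundary curve has only simple singularities;
- an exact diagonal description exists if and only if this curve has only nodes and its components over $\mathbb R$ are nonsingular.

We give no bound on the order at which convergence occurs, and we do not treat sets whose real boundary has singularities other than corners.

Section 2 introduces the boundary curve and the cokernel condition. Section 3 proves the main theorem. Section 4 shows that matrix constraints are strictly stronger than scalar ones. Section 5 treats generic two-parameter descriptions, polygons, and a smooth oval without any exact description.

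## 2. CERTIFICATES AND THE BOUNDARY CURVE

Let $\mathfrak i\subset\mathbb R[x]$ be the ideal of polynomials vanishing on $\Delta$, and put $A=\mathbb R[x]/\mathfrak i$. We will use the condition

$$\text{every element of }\mathfrak i\text{ has a certificate.}\tag{4}$$

It is vacuous if $\Delta$ has interior points. Since $4ah=(a+1)^2h-(a-1)^2h$, it suffices to check it for $\pm h$, where $h$ runs through generators of $\mathfrak i$. It implies that every symmetric matrix with entries in $\mathfrak i$ has a certificate.

The following lemma relates exactness to finite convergence. Part (c) adapts the argument of (Scheiderer, 2000).

**Lemma 1.** Let $\Delta$ be compact.

(a) Suppose that $G$ is exact, that (1) is feasible, and that $c^Ty$ attains its minimum subject to $F(\cdot,y)\succeq0$ on $\Delta$. Then $d_r=p_{\rm opt}$ for all large $r$.

(b) Suppose (4) holds and $F_0\succeq0$ on $\Delta$ has no certificate. Then the problem $\inf\{y: F_0+yI\succ0\text{ on }\Delta\}$ has $d_r>p_{\rm opt}$ for all $r$.

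(c) If $\dim\Delta\ge3$, then $G$ is not exact.

**Proof.** (a) Let $y_*$ be the minimizer and let $y_0$ be feasible for (1). Both $F(\cdot,y_*)$ and $F(\cdot,y_0)-\epsilon I$, for small $\epsilon>0$, have certificates. Their convex combinations show $d_r\le c^Ty_*\le p_{\rm opt}\le d_r$ for large $r$.

(b) Choose finitely many $x_i\in\Delta$ such that a polynomial of degree at most $2r+\deg G$ vanishing at all $x_i$ lies in $\mathfrak i$. Put $\lambda(X)=\sum_i\operatorname{Trace}X(x_i)$ and $H=\operatorname{diag}(1,-G)$. On matrices $V$ of degree at most $r$ the quadratic form $\lambda(V^THV)$ is nonnegative, and $HV\equiv0$ modulo $\mathfrak i$ on its kernel. Modulo $\mathfrak i$, the cone of certificates of order $r$ is therefore generated by a compact set on which $\lambda=1$. Hence it is closed. If $d_r\le0$, it contains $F_0+yI$ for all $y>0$ and thus $F_0$, which (4) excludes. So $d_r>0\ge p_{\rm opt}$.

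(c) The set $\Delta$ contains a three-dimensional analytic manifold. Near a point where the rank of $G$ on this manifold is maximal, we have $-G=U^TU$ on the manifold with analytic $U$. Choose three affine functions that are local coordinates centred at this point, and evaluate the Motzkin form at them. The lowest order terms of a certificate would represent that form as an sos, which is impossible. ∎

Let $\mathcal X\subset\mathbb C^m$ be the complex zero set of $\mathfrak i$. Let $\partial\Delta$ be the boundary of $\Delta$ in $\mathcal X\cap\mathbb R^m$, let $\mathfrak c\subset A$ be its vanishing ideal, and let $C\subset\mathcal X$ be the complex zero set of $\mathfrak c$. For $\xi\in\Delta$, let $\mathfrak m_\xi\subset A$ be its maximal ideal and $\mathcal O_\xi$ the ring of real analytic germs on $\mathcal X$ at $\xi$.

We call $\Delta$ **regular** if it is compact, $\mathcal X$ is a nonsingular irreducible surface, and each $\xi\in\Delta$ has analytic coordinates $t_1,t_2$ centred at $\xi$ and a number $k\in\{0,1,2\}$ with

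$$\Delta=\{t_1\ge0,\dots,t_k\ge0\}\ \text{ near }\xi,\qquad \mathfrak c\,\mathcal O_\xi=t_1\cdots t_k\,\mathcal O_\xi.\tag{5}$$

For $m=2$ this includes every nonempty compact set given by scalar constraints whose active gradients are linearly independent. Note that (5) says nothing about $C$ outside $\Delta$.

*From now on $\Delta$ is regular.* Then $C$ is a curve, possibly empty. Its components over $\mathbb R$ correspond to the height one primes of $A$ containing $\mathfrak c$, and each has infinitely many points in $\partial\Delta$.

For $\zeta\in\mathcal X$, let $\hat{\mathcal O}_\zeta\cong\mathbb C[[t_1,t_2]]$ be the ring of complex formal power series on $\mathcal X$ at $\zeta$. Let $R$ be any of $A$, $\mathcal O_\xi$, $\hat{\mathcal O}_\zeta$. These rings are regular of dimension two, and the natural maps between them are flat. Membership in a submodule of $A^p$ can be tested over all $\hat{\mathcal O}_\zeta$, and membership in a submodule of $\mathcal O_\xi^p$ over $\hat{\mathcal O}_\xi$.

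A *boundary lattice* over $R$ is a submodule $L\subset R^p$ containing $\mathfrak cR^p$ such that $R^p/L$ has no nonzero submodule of finite length. By the Auslander–Buchsbaum formula, the last condition says that $L$ is projective. If $R$ is local and $\mathfrak cR=gR$, the boundary lattices are therefore the modules $\phi R^p$ with

$$\phi\psi=\psi\phi=gI$$

for square matrices $\phi,\psi$ over $R$. We call $\phi$ a *factor* of $g$ and $\operatorname{coker}\phi=R^p/\phi R^p$ a *boundary module*. These are the matrix factorizations of $g$ and the maximal Cohen–Macaulay modules over $R/gR$ (Eisenbud, 1980).

We use three classical facts; see also (Leuschke and Wiegand, 2012).

- **(F1)** A finitely generated $\hat{\mathcal O}_\zeta$-module is a finite direct sum of indecomposable modules, unique up to order and isomorphism (Krull–Schmidt).
- **(F2)** If $R$ is $\mathcal O_\xi$ or $\hat{\mathcal O}_\zeta$ and $g=t_1\cdots t_k$ in local coordinates, every boundary module is a direct sum of modules $R/t^\alpha R$ with $\alpha\in\{0,1\}^k$ (Bass, 1963).
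- **(F3)** At a singular point $\zeta$ of $C$ there are finitely many indecomposable boundary modules over $\hat{\mathcal O}_\zeta$, up to isomorphism, if and only if the singularity is simple (Greuel and Knörrer, 1985).

Here *simple* means that, in suitable coordinates, $g$ can be taken to be one of

$$t_1^2+t_2^{j+1}\ (A_j,\ j\ge1),\qquad t_1^2t_2+t_2^{j-1}\ (D_j,\ j\ge4),$$
$$t_1^3+t_2^4\ (E_6),\qquad t_1^3+t_1t_2^3\ (E_7),\qquad t_1^3+t_2^5\ (E_8).$$

A *node* is a singularity of type $A_1$.

We call a symmetric polynomial matrix $K$ **complete** if, for each $\zeta\in C$, every boundary module over $\hat{\mathcal O}_\zeta$ is a direct summand of a finite direct sum of copies of $\operatorname{coker}K$. The cokernel is taken over $\hat{\mathcal O}_\zeta$. For example, the condition holds at a smooth point if $K$ has a diagonal block $g$, and at a node $g=t_1t_2$ if $K$ has diagonal blocks $t_1$, $t_2$ and $t_1t_2$, all up to units.

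## 3. MATRIX VALUED SOS DECOMPOSITIONS WITHOUT MARGIN

Fix a symmetric polynomial matrix $K\succeq0$ on $\Delta$ and put $H=\operatorname{diag}(1,K)$, so that $\operatorname{coker}H=\operatorname{coker}K$. For a boundary lattice $L\subset R^p$ define the $R$-modules

$$\begin{aligned}\mathcal S(L)&=\{X=X^T:\ \text{the columns of }X\text{ lie in }L\},\\ \Omega(L)&=\{V:\ \text{the columns of }V^TH\text{ lie in }L\},\\ \mathcal J(L)&=\operatorname{span}_R\{V^THV:\ V\in\Omega(L)\}\subset\mathcal S(L).\end{aligned}$$

By polarization, $\mathcal J(L)$ contains $V^THV'+V'^THV$ for $V,V'\in\Omega(L)$. The choice $V=e_1w^T$ shows that it contains $ww^T$ for $w\in L$. It therefore contains $\phi T\phi^T$ whenever $T$ is symmetric and $\phi$ has its columns in $L$. Since $\mathcal S(L)$ and $\Omega(L)$ are kernels of linear maps, all three constructions commute with our flat ring extensions.

The first four lemmas link the equality $\mathcal J(L)=\mathcal S(L)$ to positivity and to completeness. Inequalities between matrices over $A$ are meant on $\Delta$, and those over $\mathcal O_\xi$ on a neighbourhood of $\xi$ in $\Delta$.

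**Lemma 2.** (a) (Reid, 1951) If $F\succeq0$ and $B$ are real matrices and $FB$ is symmetric, then $\pm FB\preceq\|B\|F$.

(b) Let $L$ be a boundary lattice over $A$ or $\mathcal O_\xi$. If $V^THV\preceq X$ for some $X\in\mathcal S(L)$, then $V\in\Omega(L)$.

**Proof.** (a) Since $FB=B^TF$, the matrix $B$ acts on $\mathbb R^p/\ker F$ and is self-adjoint for the inner product defined by $F$. Its eigenvalues have modulus at most $\|B\|$.

(b) Over $\mathcal O_\xi$, write $L=\phi\mathcal O_\xi^p$ and $\psi=g\phi^{-1}$. Then $\psi X$ vanishes on $\partial\Delta$, and hence so does $\psi V^THV\psi^T$. As $H\succeq0$, we get $\psi V^TH=0$ on $\partial\Delta$ near $\xi$. By (5), $\psi V^TH=gB$ for some $B$, that is, $V^TH=\phi B$.

Over $A$, it follows that each column $w$ of $V^TH$ lies in $L\mathcal O_\xi$ for all $\xi\in\Delta$. The annihilator of the class of $w$ in $A^p/L$ thus contains $\mathfrak c$ and has no zero in $\Delta$. Every component of $C$ meets $\Delta$, so the class generates a module of finite length. It is therefore zero. ∎

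**Lemma 3.** For every boundary lattice $L$ over $A$, the module $\mathcal S(L)$ is generated by finitely many matrices that are positive semi-definite on $\Delta$.

**Proof.** Let $X_1,\dots,X_s$ generate $\mathcal S(L)$ and let $\xi\in\Delta$. By (F2), $L\mathcal O_\xi=PD\mathcal O_\xi^p$ with $P$ invertible and $D$ diagonal with entries $t^\alpha$, $\alpha\in\{0,1\}^k$.

The matrix $W_\xi=PDP^T\succeq0$ lies in $\mathcal S(L)\mathcal O_\xi$, so it is an analytic combination of the $X_j$. Its columns generate $L\mathcal O_\xi$, so $X_l=W_\xi B_l$ with analytic $B_l$. By Lemma 2(a), a positive multiple of $W_\xi$ dominates all $\pm X_l$ near $\xi$.

A partition of unity now gives continuous functions $c_j$ on $\Delta$ with
$$W_0:=\sum_jc_jX_j\succeq\pm X_l\quad\text{for all }l.$$
Approximate each $c_j$ within $1/(2s)$ by a polynomial. This gives $W\in\mathcal S(L)$ with $W\succeq W_0/2$. The matrices $2W\pm X_l$ are the required generators. ∎

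**Lemma 4.** (a) If $K$ is complete, then $\mathcal J(L)=\mathcal S(L)$ for every boundary lattice over any of the rings $R$.

(b) Let $\Phi$ be a symmetric $s\times s$ factor of $g$ over $R=\hat{\mathcal O}_\zeta$. If $\Phi\in\mathcal J(\Phi R^s)$, then $\operatorname{coker}\Phi$ is a summand of a finite sum of copies of $\operatorname{coker}K$.

(c) For $\Phi$ as in (b), we have $\Phi\in\mathcal J(\Phi R^s)$ whenever $\operatorname{coker}\Phi$ is a summand of $R^p/L$ for a boundary lattice with $\mathcal J(L)=\mathcal S(L)$.

**Proof.** (a) It suffices to treat $R=\hat{\mathcal O}_\zeta$ and $L=\phi R^p$. The identity of $\operatorname{coker}\phi$ is a finite sum of maps that factor through $\operatorname{coker}H$. For $\zeta\notin C$ the sum is empty. Lifting these maps gives matrices with

$$P_i\phi=HQ_i,\qquad V_i\in\Omega(L),\qquad\sum_iV_i^TP_i=I+\phi T.$$

Let $X=\phi Z=Z^T\phi^T$ belong to $\mathcal S(L)$ and put $V_i'=Q_iZ$. Then $V_i'^TH=XP_i^T$, so $V_i'\in\Omega(L)$. Moreover

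$$X=\sum_iV_i^THV_i'-\phi\,TZ^T\phi^T.$$

Taking symmetric parts gives $X\in\mathcal J(L)$.

(b) Write $\Phi=\sum_ia_iV_i^THV_i$ with $V_i^TH=\Phi B_i$. Cancelling $\Phi$ and transposing gives $\sum_ia_iV_i^TB_i^T=I$. Since $B_i^T\Phi=HV_i$, the matrix $B_i^T$ induces a map $\operatorname{coker}\Phi\to\operatorname{coker}H$. The matrix $a_iV_i^T$ induces a map in the opposite direction. The compositions sum to the identity.

(c) Lift the inclusion of the summand and the projection onto it to matrices $P$ and $Q$. Then $P\Phi R^s\subset L$, $QL\subset\Phi R^s$ and $QP=I+\Phi T$. We have $P\Phi P^T\in\mathcal S(L)=\mathcal J(L)$, and $X\mapsto QXQ^T$ maps $\mathcal J(L)$ into $\mathcal J(\Phi R^s)$. Hence the latter module contains

$$QP\Phi P^TQ^T=\Phi+\Phi(T+T^T+T\Phi T^T)\Phi.$$

It also contains the last term, so it contains $\Phi$. ∎

**Lemma 5.** For each boundary module $N$ over $\hat{\mathcal O}_\zeta$ there is a boundary lattice $L_N$ over $A$, independent of $K$, with the following property. If $\mathcal J(L_N)=\mathcal S(L_N)$, then $N$ is a summand of a finite sum of copies of $\operatorname{coker}K$.

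**Proof.** If $N=\operatorname{coker}\phi$, then $N$ is a summand of the cokernel of the symmetric factor
$$\Phi=\begin{pmatrix}0&\phi\\ \phi^T&0\end{pmatrix}.$$
Put $B=(A/\mathfrak c)\otimes_{\mathbb R}\mathbb C$ and let $\hat B$ be its completion at $\zeta$. Both rings are reduced of dimension one.

Add to $\operatorname{coker}\Phi$ copies of the coordinate rings of the branches at $\zeta$, until the resulting module $N'$ has the same rank $s$ on every branch. Being torsion-free, $N'$ embeds in $\hat B^s$ with quotient of finite length. Its preimage $N''\subset B^s$ has completion $N'$ at $\zeta$.

As an $A$-module, $N''$ is finitely generated, is annihilated by $\mathfrak c$, and has no nonzero submodule of finite length. So $N''\cong A^p/L_N$ for a boundary lattice $L_N$. Now $N''\otimes_{\mathbb R}\mathbb C$ is the direct sum of $N''$ and its conjugate. Thus $\operatorname{coker}\Phi$ is a summand of $N''\otimes_A\hat{\mathcal O}_\zeta$, and Lemma 4(c),(b) apply. ∎

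We next remove square factors from a matrix. The passage to a projective lattice, which is then completed to a free module, also underlies the proof in (Dritschel *et al.*, 2026).

For this construction let $R$ be $A$, or the ring $\mathbb C\{t_1,t_2\}$ of convergent series with conjugation of coefficients. Let $Q$ be its field of fractions. A Hermitian matrix $F$ over $R$ induces a nondegenerate form $b$ on $Q^p/\ker F$. Let $E_0$ be the image of $R^p$.

Every module $E\supset E_0$ with $b(E,E)\subset R$ lies in the finitely generated $b$-dual of $E_0$. So there is a maximal such $E$, which we call a *maximal lattice*. Since $R$ is normal, $b$ is also $R$-valued on the intersection of the localizations $E_{\mathfrak p}$ at height one primes. Hence $E=\bigcap E_{\mathfrak p}$ is reflexive, and therefore projective, because $R$ is regular of dimension two. Finally, $aE\subset E_0$ for some $a\ne0$, so by continuity $b$ inherits semi-definiteness on $E$ from $F$.

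The next lemma is an analytic counterpart of a result in (Fernando *et al.*, 2006). The substitution used for corners appears, for scalars, in (Cimprič *et al.*, 2008).

**Lemma 6.** Every symmetric $F\succeq0$ over $\mathcal O_\xi$ can be written as $F=\sum_{\alpha\in\{0,1\}^k}t^\alpha U_\alpha^TU_\alpha$ with matrices $U_\alpha$ over $\mathcal O_\xi$.

**Proof.** First let $k=0$, and put $R=\mathbb C\{t_1,t_2\}$. A maximal lattice is free, say $E=R^s$. So $F=U^*F'U$, where $F'$ is positive semi-definite at real points and $\det F'\ne0$.

Suppose that a prime element $\pi$ divides $\det F'$. Then there is $v\notin\pi R^s$ with $F'v\in\pi R^s$. The real series $v^*F'v$ is divisible by $\pi$ and by $\bar\pi$. We claim that it is divisible by $\pi\bar\pi$.

This is clear if the two primes are not associated. Otherwise we may take $\pi$ real. Conjugation then acts on the normalization of the branch $\pi=0$, and its fixed points give a real arc across which $\pi$ changes sign. Since $v^*F'v\ge0$, the quotient $v^*F'v/\pi$ vanishes on this arc and is divisible by $\pi$.

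The claim shows that $b$ is $R$-valued on $E+Rv/\pi$, contradicting maximality. So $F'(0)\succ0$, and $F'$ has an analytic Hermitian square root. Thus $F=U_1^*U_1$, and we separate the real and imaginary parts of $U_1$.

For $k>0$ substitute $t_i=s_i^2$ for $i\le k$. The first case gives $F=U^TU$ in the new variables. Write $U=\sum_\alpha s^\alpha U_\alpha(t)$ and average over the sign changes of $s_1,\dots,s_k$. ∎

**Lemma 7.** Every symmetric $F\succeq0$ over $A$ can be written as $U^TF'U$, where $F'\succeq0$ belongs to $\mathcal S(L)$ for a boundary lattice $L\subset A^s$, and $F'\mathcal O_\xi^s=L\mathcal O_\xi$ for all but finitely many $\xi\in\Delta$.

**Proof.** Let $E$ be a maximal lattice and write $E\oplus E'=A^s$. Equip $E'$ with the restriction of the standard form, which is definite at every real point. Let $F'$ be the Gram matrix of the orthogonal sum of $b$ and this form. Then $F=U^TF'U$, $F'\succeq0$ and $\det F'\ne0$.

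Let $\mathfrak p$ be a height one prime with infinitely many zeros in $\Delta$, and let $\pi$ be a uniformizer of $A_{\mathfrak p}$. The form on $E'_{\mathfrak p}$ is unimodular. The module $E_{\mathfrak p}$ has an orthogonal basis, which we may take in $E$. For each basis vector $v$, the valuation of $b(v,v)$ is at most one. Otherwise we could enlarge $E$ by $av/\pi$, with $a\notin\mathfrak p$ chosen to cancel the other poles of $1/\pi$.

If $\mathfrak p\not\supset\mathfrak c$, the zeros of $\mathfrak p$ contain an arc in $\Delta\setminus\partial\Delta$. A function of valuation one changes sign across a general point of this arc. So all the valuations are zero, and $F'$ is invertible over $A_{\mathfrak p}$.

With $\mathfrak p$ now running through the components of $C$, define

$$L=A^s\cap\bigcap_{\mathfrak p}F'A_{\mathfrak p}^s.$$

The quotient $A^s/L$ embeds in a sum of vector spaces over the residue fields of these primes. Hence $L$ is a boundary lattice. The torsion module $L/F'A^s$ vanishes at every height one prime with infinitely many zeros in $\Delta$. Its support therefore meets $\Delta$ in a finite set. ∎

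We can now construct representations with positive weights.

**Theorem 8.** Let $\Delta$ be regular, let $K$ be complete and positive semi-definite on $\Delta$, and let $H=\operatorname{diag}(1,K)$. Then every symmetric $F\succeq0$ over $A$ has the form

$$F=\sum_ja_jV_j^THV_j,\qquad a_j\in A,\quad a_j>0\text{ on }\Delta,\tag{6}$$

with matrices $V_j$ over $A$.

**Proof.** By Lemma 7 we may assume that $F\in\mathcal S(L)$ and that $F\mathcal O_\xi^p=L\mathcal O_\xi$ for all $\xi\in\Delta$ outside a finite set $\Xi$. Let $\mathfrak a\subset A$ be the vanishing ideal of $\Xi$ and put $\Omega=\Omega(L)$.

Call $V$ *dominated* if $V^THV\preceq\gamma F$ for some constant $\gamma$. Since $H\succeq0$, the dominated matrices form a module, both over $A$ and over $\mathcal O_\xi$. Denote the module over $A$ by $\Omega_F$. By compactness, a matrix over $A$ that is dominated near every point lies in $\Omega_F$.

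*Step 1. There is $e\ge1$ such that, for every $\xi\in\Delta$, all elements of $\mathfrak a^e\Omega\mathcal O_\xi$ are dominated near $\xi$. In particular $\mathfrak a^e\Omega\subset\Omega_F$.*

Choose $\phi$ whose columns form a basis of $L$ on a Zariski neighbourhood of $\xi$, and write $F=\phi Y$. For $V\in\Omega\mathcal O_\xi$ we have $V^THV=\phi Z=FY^{-1}Z$ with analytic $Z$. Lemma 2(a) gives
$$V^THV\preceq\|Y^{-1}Z\|\,F\quad\text{on }\Delta\setminus\Xi\text{ near }\xi.$$
If $\xi\notin\Xi$, then $Y^{-1}$ is bounded near $\xi$. At the finitely many $\xi\in\Xi$, the Łojasiewicz inequality gives $\|Y^{-1}(x)\|\le\gamma\|x-\xi\|^{-2e}$ for nearby $x\in\Delta$, with a common $e$. Multiplying $V$ by an element of $\mathfrak a^e$ compensates for this growth.

*Step 2. Every dominated $\hat V$ over $\mathcal O_\xi$ lies in $\Omega_F\mathcal O_\xi$.*

By Lemma 2(b), $\hat V=\sum_i\hat c_iV_i$ with $V_i\in\Omega$ and $\hat c_i\in\mathcal O_\xi$. If $\xi\notin\Xi$, then $\mathfrak a\mathcal O_\xi=\mathcal O_\xi$ and Step 1 suffices.

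If $\xi\in\Xi$, choose $c_i\in A$ congruent to $\hat c_i$ modulo $\mathfrak m_\xi^e\mathcal O_\xi$ and lying in $\mathfrak m_\eta^e$ for all other $\eta\in\Xi$. Put $V=\sum_ic_iV_i$. Then $\hat V-V\in\mathfrak a^e\Omega\mathcal O_\xi\subset\Omega_F\mathcal O_\xi$, so $V$ is dominated near $\xi$. By Step 1 it is also dominated near every other point of $\Delta$. Hence $V\in\Omega_F$, which proves the claim.

*Step 3. Every symmetric $X\succeq0$ over $\mathcal O_\xi$ is a finite sum of matrices $\hat V^TH\hat V$.*

Let $\alpha\in\{0,1\}^k$ and apply Lemma 4(a) to the lattice $t^\alpha\mathcal O_\xi\subset\mathcal O_\xi$. It shows that $v^THv=ut^\alpha$ for some vector $v$ and some unit $u$. Since $H\succeq0$, we have $u(\xi)>0$, and we may divide $v$ by $\sqrt u$. Now apply Lemma 6.

*Step 4. Local representations give polynomial identities.*

Let $\mathcal I$ be the $A$-span of the matrices $V^THV$ with $V\in\Omega_F$. Choose generators $X_1,\dots,X_s$ of this form, and choose $\delta>0$ with $F-\delta\sum_iX_i\succeq0$. For each $\xi\in\Delta$, Step 3 gives

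$$F-\delta\sum_iX_i=\sum_j\hat V_j^TH\hat V_j.\tag{7}$$

Each $\hat V_j$ is dominated, so it lies in $\Omega_F\mathcal O_\xi$ by Step 2. Thus $F\in\mathcal I\mathcal O_\xi$ for all $\xi\in\Delta$.

Lemma 4(a) gives $F\in\mathcal J(L)$, so Step 1 and polarization give $\mathfrak a^{2e}F\subset\mathcal I$. The ideal $\{a\in A:aF\in\mathcal I\}$ therefore contains $\mathfrak a^{2e}$ and has no zero in $\Xi$. It is the unit ideal, and $F\in\mathcal I$.

In (7), choose $V_j\in\Omega_F$ congruent to $\hat V_j$ modulo $\mathfrak m_\xi\Omega_F\mathcal O_\xi$, and put $Z_\xi=\sum_jV_j^THV_j$. Then

$$F-\delta\sum_iX_i-Z_\xi\in\mathcal I\cap\mathfrak m_\xi\mathcal I\mathcal O_\xi=\mathfrak m_\xi\mathcal I.$$

The equality holds because flatness identifies $\mathcal I\mathcal O_\xi/\mathfrak m_\xi\mathcal I\mathcal O_\xi$ with $\mathcal I/\mathfrak m_\xi\mathcal I$. We obtain an identity over $A$,

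$$F=Z_\xi+\sum_ia_{\xi i}X_i,\qquad a_{\xi i}(\xi)=\delta.\tag{8}$$

*Step 5. Patching.*

The open sets $\{x\in\Delta:a_{\xi i}(x)>0\text{ for all }i\}$ cover $\Delta$. Take a continuous partition of unity $(\theta_\xi)$ subordinate to a finite subcover. Then $\sum_\xi\theta_\xi a_{\xi i}>0$ on $\Delta$ for every $i$.

These strict inequalities persist if we replace the $\theta_\xi$ by sufficiently close polynomials that are positive on $\Delta$ and sum to $1$. To find such polynomials, first mix the partition slightly with the constant partition. Then approximate all members but one, and define the last by the sum condition. Now (8) gives

$$F=\sum_\xi\theta_\xi Z_\xi+\sum_i\Big(\sum_\xi\theta_\xi a_{\xi i}\Big)X_i,$$

which has the form (6). ∎

Steps 4 and 5 are in the spirit of the local-global principle of (Scheiderer, 2006) and the order unit method of (Burgdorf *et al.*, 2012). We arrive at the main result.

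**Theorem 9.** Let $G$ describe a regular set $\Delta$ with boundary curve $C$.

(a) $G$ is exact if and only if (3) and (4) hold, $G\otimes G$ has a certificate, and $G$ is complete.

(b) Suppose (3) and (4) hold, and let $K$ be complete and positive semi-definite on $\Delta$. Then $\operatorname{diag}(G,\,-K,\,G\otimes K)$ is an exact description of $\Delta$.

(c) $\Delta$ has an exact description if and only if every singular point of the complex curve $C$ is simple.

**Proof.** (b) The added blocks are negative semi-definite on $\Delta$, so the described set is unchanged. Let $F\succeq0$ on $\Delta$ and take the representation (6), which holds modulo $\mathfrak i$.

By the theorem of Hol and Scherer, each $a_j$ is a sum of terms $v^T\operatorname{diag}(1,-G)v$. Hence $F$ is, modulo $\mathfrak i$, a sum of terms

$$(v\otimes V)^T\big(\operatorname{diag}(1,-G)\otimes\operatorname{diag}(1,K)\big)(v\otimes V).$$

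Up to a permutation, the middle matrix is $\operatorname{diag}(1,-G,K,-G\otimes K)$. The remainder has entries in $\mathfrak i$ and has a certificate by (4).

(a) For sufficiency apply (b) with $K=-G$. Every block of $\operatorname{diag}(1,-G,-G,G\otimes G)$ has a certificate with respect to $G$, and we substitute these certificates.

Conversely, let $G$ be exact. Then (3) and (4) hold, and $G\otimes G\succeq0$ has a certificate. Put $K=-G$ and let $L$ be a boundary lattice over $A$. Each generator $X\succeq0$ from Lemma 3 has a certificate $X=\sum_jV_j^THV_j$, and $V_j\in\Omega(L)$ by Lemma 2(b). So $\mathcal J(L)=\mathcal S(L)$ for all $L$. By Lemma 5, $G$ is complete.

(c) An exact description is complete by (a). By (F1), every indecomposable boundary module at $\zeta$ is then one of the finitely many indecomposable summands of its cokernel. By (F3), all singularities are simple.

Conversely, suppose that all singularities are simple. There are finitely many singular points, each with finitely many indecomposable boundary modules $N$. Consider the corresponding lattices $L_N$ together with $L=\mathfrak c\subset A$. Let $K$ be block diagonal, its blocks being symmetric polynomial lifts of the generators from Lemma 3 for all these lattices.

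Each such generator equals $V^THV$ for a block selection matrix $V\in\Omega(L)$. So $\mathcal J(L)=\mathcal S(L)$ for each of the chosen lattices. Lemma 5 gives completeness at the singular points. At smooth points it follows from (F2) and Lemma 4(b), applied to $\Phi=g$ with $L=\mathfrak c$.

Finally, append to $G$ the block $\|x\|^2-M$, with $M$ large, and the blocks $\pm h$ for generators $h$ of $\mathfrak i$. Then (3) and (4) hold, and (b) applies. ∎

**Remark.** If $\Delta=\mathcal X\cap\mathbb R^m$, then $C$ is empty. Take $G$ diagonal with entries $\pm h$ as above. Condition (3) holds by (Schmüdgen, 1991), and Theorem 9(a) recovers the real symmetric case of Theorem 3.1 in (Dritschel *et al.*, 2026).

## 4. COMPARISON WITH SCALAR DESCRIPTIONS

Hol and Scherer observed that replacing a matrix constraint by scalar ones can enlarge the relaxations. We show that it can also destroy finite convergence, however the scalar constraints are chosen.

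**Theorem 10.** A regular set $\Delta$ has an exact diagonal description if and only if all singular points of $C$ are nodes and every component of $C$ over $\mathbb R$ is nonsingular as a complex curve.

**Proof.** Let $G$ be diagonal and exact, and let $\zeta$ be a singular point of $C$. By Theorem 9(a) and (F1), every boundary module at $\zeta$ is a sum of cyclic modules $\hat{\mathcal O}_\zeta/(h)$, where $h$ is a diagonal entry of $G$.

The maximal ideal of $B=\hat{\mathcal O}_\zeta/(g)$ is a boundary module that needs exactly two generators. It therefore equals $Bt_1\oplus Bt_2$ for some coordinates $t_1,t_2$. Then $t_1t_2=0$ in $B$, so $g$ divides $t_1t_2$. Since $g$ has order at least two, $\zeta$ is a node.

The boundary module $\hat{\mathcal O}_\zeta/(t_1)$ shows that $(t_1)=(h)$ for a real polynomial $h$. This polynomial vanishes on the whole component over $\mathbb R$ containing the branch $t_1=0$, but not on the branch $t_2=0$. The two branches thus lie on different components, so all components are nonsingular.

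Conversely, assume the stated condition. Apply Lemma 3 to the boundary lattices $\mathfrak c\subset A$ and $\mathfrak p\subset A$, where $\mathfrak p$ runs through the components. The generators are scalars, and we collect them in a diagonal matrix $K$. By (F2), the quotients $A/\mathfrak c$ and $A/\mathfrak p$ supply all indecomposable boundary modules at all points of $C$. So $K$ is complete by Lemma 4(b).

Describe $\Delta$ by nonnegativity of the principal minors of $-G$, and append scalar blocks to ensure (3) and (4). Theorem 9(b) then gives an exact diagonal description. ∎

As an example, consider for $j=2,4$ the ovals

$$\Delta_j=\{x\in\mathbb R^2:g_j(x)\ge0\},\qquad g_j=(1+x_1^2)^j(1-x_1^2)-x_2^j.\tag{9}$$

The polynomial $g_j$ is irreducible, by Eisenstein's criterion at $1-x_1$. The only singular points of its zero set are $(\pm i,0)$, and they are ordinary points of multiplicity $j$. So $\Delta_j$ is regular with smooth boundary, and $\mathfrak c=(g_j)$. The description $G=-g_j$ satisfies (3) by (Schmüdgen, 1991). By (Scheiderer, 2006), every nonnegative *scalar* polynomial on $\Delta_j$ has a certificate for this description.

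Nevertheless, Theorem 10 shows that $\Delta_2$ has no exact diagonal description. An explicit witness is

$$F_0=\begin{pmatrix}(1+x_1^2)(1-x_1)&x_2\\ x_2&(1+x_1^2)(1+x_1)\end{pmatrix}.$$

It has positive trace and determinant $g_2$, so $F_0\succeq0$ on $\Delta_2$. At $\zeta=(\pm i,0)$ we have $F_0(\zeta)=0$, and (F2) gives
$$\operatorname{coker}F_0\cong\hat{\mathcal O}_\zeta/(t_1)\oplus\hat{\mathcal O}_\zeta/(t_2).$$

Suppose $F_0$ had a certificate for a diagonal description. Lemma 2(b), with $L=F_0A^2$, and Lemma 4(b) would make $\hat{\mathcal O}_\zeta/(t_1)$ a summand of a sum of copies of its cokernel. The proof of Theorem 10 excludes this, because $g_2$ is irreducible. By Lemma 1(b), the robust SDP

$$\inf\{y:\ F_0+yI\succ0\text{ on }\Delta_2\}=0$$

has $d_r>0$ for all $r$, **for every description by finitely many scalar inequalities**.

On the other hand, $K=\operatorname{diag}(g_2,F_0)$ is complete. Apply Theorem 9(b) and drop the repeated block and the square $g_2^2$. This shows that the $5\times5$ description $-\operatorname{diag}(g_2,F_0,g_2F_0)$ is exact.

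## 5. APPLICATION

We apply Theorem 9 to three kinds of problems with $m=2$ uncertain parameters.

**Generic matrix constraints.** Let $G$ satisfy (3) and describe a nonempty set. Assume that $h=\det(-G)$ has nonzero gradient at each of its complex zeros. This last assumption holds for generic coefficients, since symmetric matrices of corank at least two have codimension three.

At a zero of $h$ in $\Delta$ the matrix $G$ has corank one, so $\Delta=\{h\ge0\}$ locally. Hence $\Delta$ is regular. The curve $C$ is smooth with local equation $h$, so the scalar $K=h$ is complete. Therefore

$$\operatorname{diag}(G,\ -h,\ hG)$$

is exact. Its size is $2q+1$, so for fixed monomial bases the number of LMI variables remains quadratic in $p$ and in $q$. By Lemma 1(a), the relaxations reach $p_{\rm opt}$ at a finite order for every feasible problem (1) whose non-strict version has a minimizer. Nothing is assumed about the worst-case parameters, which may fill whole curves.

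**Polygons.** Let $\Delta=\{\ell_1\ge0,\dots,\ell_s\ge0\}$ be a compact convex polygon with nonempty interior and one affine function $\ell_i$ for each edge. Condition (3) holds (Jacobi and Prestel, 2001). No three edge lines are concurrent, so the diagonal matrix with entries $\ell_i$ and $\ell_i\ell_j$, $i<j$, is complete. By Theorem 9(b), every polynomial matrix $F\succeq0$ on $\Delta$ has the form

$$F=\sum_{|J|\le3}S_J\prod_{i\in J}\ell_i$$

with sos matrices $S_J$.

**A smooth oval without an exact description.** The boundary curve of $\Delta_4$ in (9) has multiplicity four at $(\pm i,0)$, whereas simple singularities have multiplicity at most three. By Theorem 9(c), no polynomial matrix inequality, of any size or degree, describes $\Delta_4$ exactly. By Lemma 1(b), every description of $\Delta_4$ admits a robust SDP with one decision variable whose relaxations never reach the optimal value. This holds although the real boundary is smooth and the single constraint $g_4\ge0$ certifies all nonnegative scalar polynomials.
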